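# Near-Optimal Rate Control from a Single Congestion Bit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study utility maximization for multipath sessions when the links keep no state and a source learns one bit per path and round: whether some link of the path is overloaded. The model is a static, synchronous fluid network with exact capacity thresholds, $n$ paths of at most $H$ links, and concave utilities of bounded slope. We give a randomized protocol for anonymous sources that know upper bounds on the problem parameters. With high probability it reaches a fraction $1-\epsilon$ of the optimum, up to an arbitrarily small additive error, and never loads a link beyond $1+\epsilon$ times its capacity. The number of rounds is $H^2/\epsilon^3$ times a polylogarithmic factor.

We also prove lower bounds. Deterministic anonymous sources cannot guarantee more than about $1/H$ of the optimum, and any protocol needs $\log_2(n/H)-O(1)$ rounds to beat this fraction by a constant margin. A protocol that sends at most twice each path's bottleneck capacity needs $\Omega(H)$ rounds to reach half the optimum, on networks where twenty rounds suffice if the number of overloaded links is reported.

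**Keywords**

Congestion Control, Binary Feedback, Utility Maximization, Distributed Algorithms, Lower Bounds.

## I. INTRODUCTION

A basic question in congestion control is how little a network can tell its users while still letting them share it optimally. The classical minimal interface is binary feedback [7], [18]. An overloaded link sets a bit in the packets passing through it, and a source sees only whether some link on its path has set the bit. A standard notion of optimal sharing is maximum total utility subject to the link capacities [14].

These two ideas fit together poorly. The optimality conditions involve the *sum* of the link prices along a path, while binary feedback supplies the *OR* of the links' overload indicators. Optimization algorithms therefore usually ask more of the network, such as price computation, randomized marking, or a real-valued loss signal. Kar, Sarkar and Tassiulas [11], [12] came close to the minimal interface. Their links only compare load with capacity, but each source must be told the *number* of overloaded links on each of its paths.

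This paper examines what happens when that number is replaced by the OR. The difficulty is that links can be overloaded at the same time. A path that consumes many scarce links may then receive exactly the same feedback as a path that consumes one.

Our main result is that the bit nevertheless suffices on every topology, and that convergence is fast when paths are short. We work in a static, synchronous fluid model with exact thresholds. The sources have concave utilities of bounded slope and private random bits, and know upper bounds on the problem parameters. They reach a near-optimal allocation in $H^2/\epsilon^3$ times a polylogarithmic number of rounds, where $H$ bounds the path length. The number of paths, the spread of capacities and the spread of marginal utilities enter only through logarithms.

The idea is to drive links so close to saturation that a very small change in one flow's rate overloads them. Each such link becomes a broadcast channel for its flows. The flows use these channels to count a set of saturated links that is sufficient for optimization.

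We then show that randomization, sharp thresholds, a logarithmic dependence on the number of paths and a polynomial dependence on $H$ are all necessary. The last of these lower bounds also separates the single bit from the count used in [12].

Section II presents the protocol, and Section III the lower bounds. Section IV compares the results with earlier work, and Section V concludes. The proofs are in the appendices.

## II. RATE CONTROL WITH A SINGLE CONGESTION BIT

### A. Problem Formulation

A set $J$ of sessions shares a set $L$ of links, where link $l$ has capacity $c_l$. Session $j$ has a nonempty set $P_j$ of paths, and $P$ is the disjoint union of these sets. We also call a path a *flow*. Flow $p$ uses a nonempty set $L_p$ of links, and $P_l$ denotes the set of flows on link $l$. For a vector $y$ and a set $F\subseteq P$, write $y(F)=\sum_{p\in F}y_p$. As in [12], the problem is

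$$\mathbf P_1:\quad \text{maximize } U(y)=\sum_{j\in J}U_j(y(P_j))\quad\text{subject to } y\ge0,\ \ y(P_l)\le c_l\ \ \forall l\in L .$$

Let $U^*$ be its optimal value.

*Assumption 1:* Each $U_j$ is concave, nondecreasing and $A$-Lipschitz on $[0,\infty)$, with $U_j(0)=0$ and $A\ge1$.

*Assumption 2:* The sources know $A$, and numbers $n\ge2$, $H$ and $C$ such that $|P|\le n$, $|L_p|\le H$ for all $p$, and $1\le c_l\le C$ for all $l$.

The network is fixed, and time proceeds in synchronous rounds from a common start. In each round, flow $p$ transmits at a rate $z_p\ge0$. Link $l$ is *overloaded* if $z(P_l)>c_l$. The source of $p$ then receives the bit

$$b_p=\begin{cases}1&\text{if some } l\in L_p \text{ is overloaded,}\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

There is no other communication. A protocol is *anonymous* if all sources run the same program without identifiers. A source may use its own utility, its own feedback, the round number, the common parameters and, in a randomized protocol, private random bits.

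We first treat the linear problem

$$\mathbf P_2:\quad \text{maximize } w\cdot y\quad\text{subject to } y\ge0,\ \ y(P_l)\le c_l\ \ \forall l\in L,$$

where flow $p$ knows its weight $w_p\in[1,W]$ and the bound $W$. Let $V^*$ be its optimal value. To solve $\mathbf P_1$, each source will split its flows into subflows, one for each range of marginal utility.

### B. An Iterative Algorithm

Fix $0<\epsilon\le1/13$ and put

$$\gamma=\frac{\epsilon}{8H},\qquad \eta=\epsilon\gamma,\qquad \sigma=\frac{\eta}{2n},\qquad u=\frac{\sigma}{(8n)^5},\qquad T=\Big\lceil\frac{\ln(2nC)}{\epsilon\eta}\Big\rceil .$$

Every flow reserves the small rate $\sigma$ for signalling. To *send* $x$ will mean to transmit at rate $\sigma+x$, which is possible for $x\ge-\sigma$. Link $l$ is then overloaded exactly when the amounts sent on it add up to more than

$$\hat c_l=c_l-\sigma|P_l| .$$

Note that $\hat c_l\ge(1-\epsilon)c_l\ge1/2$. The *slack* of $l$ under a vector $f$ is $r_l=\hat c_l-f(P_l)$. A vector $f\ge0$ is *admissible* if all slacks are nonnegative.

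The algorithm uses two procedures, described in Section II-D.

- FILL raises a given set of flows toward given targets and keeps the vector admissible. Every flow that falls short of its target ends up on a link of slack at most $2nu$.
- COUNT selects a set $S$ of links of slack at most $\sigma$, such that every flow that fell short uses a link of $S$. Each flow $p$ learns $|S\cap L_p|$. No source learns $S$ itself.

The *level* of flow $p$ is $i(p)=\lceil\log_2w_p\rceil$. Start from $y^{(0)}_p=1/(2n)$. Iteration $t=0,\dots,T-1$ has three steps.

1. Set $f=e^{-\gamma}y^{(t)}$.
2. For $i=\lceil\log_2W\rceil,\dots,0$, in decreasing order, apply FILL to the flows of level $i$ with targets $e^{\eta}y_p^{(t)}$, updating $f$. Then apply COUNT to the flows of level $i$ that fell short. Let $S_i$ be the selected set and $\nu_{p,i}$ the count obtained by flow $p$.
3. Each flow computes

$$\mu_p^{(t)}=2\gamma\sum_{i\le i(p)}2^i\nu_{p,i},\qquad y_p^{(t+1)}=y_p^{(t)}\exp\Big(\eta-\frac{\mu_p^{(t)}}{w_p}\Big).\tag{2}$$

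The output is $\bar y=\frac1T\sum_{t<T}y^{(t)}$. Thus a rate grows slowly by default, and is reduced for each selected link on its path. The levels let the size of this reduction adapt to the weights of the flows that fill the link.

### C. Convergence Analysis

**Theorem 1:** Consider $\mathbf P_2$ with feedback (1) and known bounds $n,H,C,W$. Let $0<\epsilon\le1/13$, $0<\delta<1$ and $\Lambda=\log_2(nHCW/(\epsilon\delta))$. The algorithm takes $O(H^2\Lambda^{10}/\epsilon^3)$ rounds. With probability at least $1-\delta$:

(a) in every round, $z(P_l)\le(1+\epsilon)c_l$ for all $l$;

(b) every $y^{(t)}$ is feasible, and $z\ge e^{-\gamma}y^{(t)}$ throughout iteration $t$;

(c) $w\cdot\bar y\ge(1-11\epsilon)V^*$.

Our main result follows by the splitting mentioned above.

**Theorem 2:** Consider $\mathbf P_1$ with feedback (1), under Assumptions 1 and 2. Let $\epsilon,\delta\in(0,1)$ and $\Lambda=\log_2(nHCA/(\epsilon\delta))$. There is a randomized anonymous protocol that takes $O(H^2\Lambda^{10}/\epsilon^3)$ rounds and, with probability at least $1-\delta$, has these properties:

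(a) in every round, $z(P_l)\le(1+\epsilon)c_l$ for all $l$;

(b) its output $\bar y$ is feasible, and $U(\bar y)\ge(1-\epsilon)U^*-\delta$;

(c) the average of $U(z)$ over all rounds is at least $(1-\epsilon)U^*-\delta$.

By (a) and (c), the rates offered during the computation are themselves nearly feasible and, on average, nearly optimal. Since $A$ enters only through $\Lambda$, the theorem also yields proportional fairness.

**Corollary 3:** In the same model, let $\Lambda=\log_2(nHC/(\epsilon\delta))$. In $O(H^2\Lambda^{13}/\epsilon^3)$ rounds, anonymous sources can find, with probability at least $1-\delta$, a feasible allocation in which the geometric mean of the session rates is at least $e^{-3\epsilon}$ times its maximum.

These three statements are proved in Appendix III.

### D. Distributed Implementation

Steps 1 and 3 are local to each flow. We now give the two procedures. Both have a fixed length, so all flows stay in step.

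**Procedure FILL.** The input is an admissible $f$, a set $F$ of flows, and targets $\bar f_p\ge f_p$ for $p\in F$. Let $K=\lceil\log_2(C/u)\rceil+1$. Each $p\in F$ starts with the increment $d_p=u$. The procedure runs for $HK^2$ rounds.

*In each round:*

1. A flow $p\in F$ with $f_p<\bar f_p$ sends $\min(f_p+d_p,\bar f_p)$. Every other flow sends $f_p$.
2. A flow that tried an increase and receives 0 sets $f_p$ to the amount sent and doubles $d_p$. If it receives 1, it keeps $f_p$ and resets $d_p$ to $u$.

**Procedure COUNT.** The input is an admissible $f$ and a set $B_0$ of flows, each flow knowing whether it belongs to $B_0$. The vector $f$ is not changed. Let $R=\lceil\kappa\Lambda\rceil$ for a large absolute constant $\kappa$, and let $\rho=2^{-R}u$.

A *setting* is a pair $(\zeta,k)$, where $\zeta/(nu)$ is a power of two in $[1,(4n)^3]$ and $k$ is a power of two in $[2,8n]$. There are $Q=O(\log^2n)$ settings. Every flow has a counter $\nu_p$, initially zero. The procedure runs for $256HQR$ *cycles*.

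*At the start of a cycle:* Let $B=\{p\in B_0:\nu_p=0\}$. Every flow draws $\xi_p$ uniformly from $[0,u]$. Both $B$ and $\xi$ stay fixed during the cycle, which consists of one *trial* for each setting.

*In the trial with setting $(\zeta,k)$:* Let $\beta=k\zeta$. The baseline of flow $p$ is

$$v_p=f_p-\xi_p-\zeta\,\mathbf 1[p\in B].$$

To *raise by* $x$ means to send $v_p+x$. A flow sends its baseline unless stated otherwise.

1. *Nomination.* Each flow of $B$ whose counter is still zero becomes a *candidate* with probability $\pi=1/(16kH)$.
2. *Collision test.* In each of $R$ rounds, each candidate raises by $4\beta$ with probability $1/2$. All candidates take part in all $R$ rounds. A candidate that receives 0 in every round in which it does not raise becomes a *leader*.
3. *Search.* Each leader raises by $\beta$, and resigns if it receives 0. Each remaining leader $q$ bisects $[0,\beta]$ for $\lceil\log_2(\sigma/\rho)\rceil$ rounds. It raises by the midpoint, and keeps the lower half on receiving 1 and the upper half on receiving 0. Let $x_q$ be the final upper endpoint.
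4. *Announcement.* There are $R$ batches of $R^2$ rounds. In each batch, each remaining leader $q$ raises by $x_q$ in one uniformly chosen round. Every flow adds to its counter the largest number of 1s that it received in a single batch.

### E. Discussion

The two perturbations in the baseline have different purposes. Lowering each flow of $B$ by $\zeta$ gives a link slack in proportion to the number of such flows on it. A heavily shared link therefore does not prevent leaders from working in parallel. The noise $\xi$ makes all slacks distinct, so that a leader can overload exactly one link.

COUNT does not find every saturated link. Links with identical traffic and capacity could not be told apart in any case. The analysis needs only that the counted links are nearly full, and that every blocked flow counts at least one of them.

## III. LIMITS OF A SINGLE CONGESTION BIT

### A. Problem Formulation

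In this section each session has one path and utility $U_j(x)=x$. A run is *$\theta$-successful* if its output is feasible and has utility at least $\theta U^*$. A *centralized* protocol is a single randomized controller that sees all bits, labelled by flow, and chooses all rates. A lower bound for centralized protocols applies to every distributed one.

We specify networks by the sets $L_p$. Any such system can be realized in a directed graph by joining consecutive links of each path with private links of capacity $C$. This changes neither the feasible rates nor the bits (1), and at most doubles the path lengths.

Let $\mathcal N(n,H,c)$, for $n>H\ge2$, be the network with $H$ links of capacity $c$ and $n$ flows, arranged as follows. There are $n-H$ *long* flows, which use all the links. There are $H$ *short* flows, one on each link. The optimum is $Hc$.

### B. Lower Bounds

**Theorem 4:** On $\mathcal N(n,H,c)$, a feasible output of a deterministic anonymous protocol has utility at most $\frac{n}{n-H+1}\cdot\frac{U^*}{H}$, however long the protocol runs.

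**Theorem 5:** Let $0<\alpha\le1$. Suppose a centralized protocol with $M$ rounds is $(1/H+\alpha)$-successful with probability at least $1/2$ on $\mathcal N(n,H,c)$, for every $c\in[1,2]$ and every labelling of the flows.

(a) Then $M\ge\log_2\big(\alpha n/(12H)\big)$.

(b) Suppose the guarantee holds even when a link whose load is within $\tau\in(0,1]$ of its capacity may report either state, as an adversary chooses. If $n\ge4H/\alpha$, then $M\ge\tau n/(4H)$.

**Theorem 6:** For every sufficiently large $m$ there is a random network with $n=m^4$ flows, paths of $H=21m$ links, capacities in $[1,2n]$, and bottleneck capacity 1 on every path, for which the following hold.

(a) For a centralized protocol with at most $m/50$ rounds, the probability that it keeps all rates at most 2 and is $1/2$-successful is less than $1/2$.

(b) Links can be added, leaving at most $2n$ on each path, so that (a) holds with no restriction on the rates.

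(c) If each flow is told the number of overloaded links on its path, then on either network a deterministic anonymous protocol is $1/2$-successful after 20 rounds, with probability $1-o(1)$.

Theorems 4 and 5 are proved in Appendix IV, and Theorem 6 in Appendix V.

### C. Discussion

The rate restriction in Theorem 6(a) holds in every run that satisfies Theorem 2(a). Fix $\epsilon,\delta<1/2$, and let $C$ and $A$ be polynomial in $n$. The best possible dependence on $H$ in Theorem 2 then lies between $H$ and $H^2$, up to logarithmic factors. By Theorem 6(b), no protocol of any kind is polylogarithmic on all networks, since long paths can force $\Omega(n^{1/4})$ rounds.

Theorem 5(b) shows that the fine probing in COUNT is not an artifact. If thresholds are adversarially uncertain by a fixed amount, then even paths of two links require a number of rounds linear in $n$.

## IV. RELATED WORK

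Binary feedback goes back to Ramakrishnan and Jain [18] and to Chiu and Jain [7], whose analysis concerns one bottleneck. Karp et al. [13] study the cost of probing for a single available bandwidth. Wirth et al. [20] show that randomized additive increase and multiplicative decrease, driven by one bit, makes long-run averages converge to the optimum for a single shared resource. For networks, Hurley, Le Boudec and Thiran [9] analyze additive increase and multiplicative decrease when negative feedback is rare. We make no assumption on how congestion events at different links are related.

Marking schemes such as [1], [4] convey a sum of prices through one bit per packet. There the links compute prices and mark at random. In (1) they do neither.

Our starting point is the work of Kar, Sarkar and Tassiulas [11], [12], who prove asymptotic convergence with the count of overloaded links. Update (2) is a multiplicative relative of their rule. Theorem 2 removes the need for the network to supply the count, and Theorem 6 shows that supplying it can save a factor of order $H$.

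The closest finite-time result is that of Garg and Young [8]. Their end-to-end protocol attains a fraction $1-O(\epsilon)$ of the maximum weighted throughput under a fair-loss condition. Its time is a logarithm divided by $\epsilon^3$ and by the smallest normalized weight, and it allows delays and changing conditions. Each source, however, observes a real-valued loss fraction, which is approximately additive along the path. Our analysis of the outer iteration follows the pattern of theirs. They ask for upper and lower bounds on the convergence time of end-to-end protocols, and single out proportional fairness. Our results address these questions for binary feedback.

Polylogarithmic algorithms for packing and fair allocation, such as [5], [6], [16], use numerical information from the links. Completely uncoupled algorithms [19] need no such information, but the mixing-time bound given there is exponential in the number of users. For feedback (1) on general networks, we know of no earlier bound polylogarithmic in $n$, and of no earlier lower bound that grows with $H$.

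Several of our tools have familiar sources. FILL doubles increments as in slow start [10], and computes a nearly maximal packing, a task solved with richer information in [15]. The collision test is standard in beeping networks [2]. The noise $\xi$ is in the spirit of the isolation lemma [17]. Theorem 4 is a symmetry argument of the kind introduced in [3].

## V. DISCUSSION AND CONCLUSION

In a static synchronous network with exact thresholds, one deterministic congestion bit lets randomized anonymous sources nearly maximize total utility on any topology. For fixed accuracy the time is polynomial in the path length and polylogarithmic in the other parameters. Neither the dependence on the path length nor that on the number of flows can be removed.

The protocol establishes what the feedback permits, and is not proposed for deployment. Its logarithmic factors are large, and it relies on a common clock and very fine rate adjustments. We have not closed the gap between $H$ and $H^2$. It also remains open whether similar bounds hold without a common clock, or when sessions arrive and depart.

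## APPENDIX I: ANALYSIS OF FILL

**Lemma 7:** During FILL, $f$ is nondecreasing and stays admissible. At the end, every $p\in F$ with $f_p<\bar f_p$ uses a link of slack at most $2nu$.

*Proof:* If a link is overloaded in a round, no flow on it changes $f_p$. If it is not overloaded, the new values $f_p$ are at most the amounts sent, which fit on the link. So $f$ stays admissible, and it clearly never decreases.

While $p$ is below its target, $d_p$ equals $u$ plus the growth of $f_p$ since $p$ last received a 1, or since the start. Suppose link $l$ is overloaded in a round in which its slack is $r$. Let $r'$ be its slack at its previous overload, or at the start if there was none. At a previous overload every flow on $l$ received a 1. Hence the increments now tried on $l$ total at most $nu+(r'-r)$. They also total more than $r$, so

$$r-nu<\tfrac12(r'-nu).$$

After $K$ overloads, the slack is therefore at most $nu+2^{-K}C\le2nu$.

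Now let $p$ end below its target. If it received 0 in $K$ consecutive rounds, $f_p$ would grow by at least $(2^K-1)u>C$, contradicting admissibility. So $p$ receives at least $HK$ ones. One of its at most $H$ links is then overloaded at least $K$ times. ∎

## APPENDIX II: ANALYSIS OF COUNT

For the analysis, delete links that carry no flow. Among links that carry the same set of flows, keep only one of least capacity. This changes neither the bits nor admissibility, and the least slack on each path is unchanged. At most $nH$ links remain, and their sets $P_l$ are distinct.

**Lemma 8:** Suppose $f$ is admissible and every flow of $B_0$ uses a link of slack at most $2nu$. COUNT takes $O(HQ^2R^4)$ rounds, in which every flow $p$ sends within $\sigma$ of $f_p$. Except with probability at most

$$256HQ^2R\,\big((nH)^2+3n\big)(3/4)^R+ne^{-R},\tag{3}$$

there is a set $S$ of links of slack at most $\sigma$ such that, at the end, $\nu_p=|S\cap L_p|$ for all $p\in P$ and $\nu_p\ge1$ for all $p\in B_0$.

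*Proof:* There are $256HQ^2R$ trials of $O(R^3)$ rounds each. Since $\zeta\le64n^4u$ and $\beta\le512n^5u$, both $u+\zeta$ and $4\beta$ are at most $\sigma$. This proves the claims on time and rates.

In a given cycle let $a_l=|B\cap P_l|$. The slack of $l$ under the baseline is

$$s_l(\zeta)=r_l+\xi(P_l)+\zeta a_l\ \ge\ \zeta a_l .\tag{4}$$

For $q\in B$ let $\phi_q(\zeta)=\min_{l\in L_q}s_l(\zeta)$, and let $l(q)$ be a link attaining the minimum. We omit $\zeta$ when the trial is fixed.

*Step 1: Rare events.* We say a trial *fails* if one of the following four events occurs.

(i) Two links have $|s_l-s_{l'}|\le\rho$. Some $\xi_p$ occurs in exactly one of the two slacks, so a given pair does this with probability at most $2\rho/u=2^{1-R}$. The event has probability at most $(nH)^22^{-R}$.

(ii) A candidate becomes a leader although it uses a link $l$ that carries $x\ge2$ candidates and has $s_l<x\beta$. Fix such a candidate and link. In each round of the collision test, with probability at least $1/4$, this candidate does not raise and at least $(x-1)/2$ of the others do. They add at least $2(x-1)\beta\ge x\beta>s_l$, so the candidate receives a 1. The event has probability at most $n(3/4)^R$.

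(iii) For some flow $p$, the links $l\in L_p$ with $a_l<k$ together carry at least $R$ candidates. These links carry at most $Hk$ flows of $B$. The event has probability at most $n(Hk\pi)^R=n16^{-R}$.

(iv) For some flow $p$, there are at most $R$ announcing leaders $q$ with $l(q)\in L_p$, and in no batch do they choose distinct rounds. They choose distinct rounds in a given batch with probability at least $1/2$. The event has probability at most $n2^{-R}$.

The first term of (3) thus bounds the probability that some trial fails.

*Step 2: The counters are exact.* Consider a trial that does not fail. During the search and the announcement, only leaders raise, and by at most $\beta$. The baseline overloads no link, so an overloaded link carries a leader. Since (ii) does not occur, such a link carries no other candidate. Hence a leader $q$ that raises by $x\le\beta$ receives 1 exactly when $x>\phi_q$, whatever the other leaders do.

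The leaders that do not resign are therefore those with $\phi_q<\beta$, and the bisection gives

$$\phi_q<x_q\le\phi_q+\rho .$$

Since (i) does not occur, every other link of $q$ has slack greater than $x_q$. So the links overloaded in an announcement round are exactly the links $l(q)$ of the leaders raising in that round.

Call the links $l(q)$ of the announcing leaders *selected*. They are distinct, because each carries only one candidate. A selected link has $r_l\le s_l<\beta\le\sigma$, and $a_l<k$ by (4). Since (iii) and (iv) do not occur, each counter $\nu_p$ increases by exactly the number of selected links in $L_p$.

Suppose no trial has failed so far. A leader starts its trial with counter zero, so none of its links was selected earlier. Thus no link is selected twice, and $\nu_p=|S\cap L_p|$, where $S$ is the set of links selected so far.

*Step 3: Every flow has a suitable setting.* Say that $(\zeta,k)$ *suits* $q\in B$ if

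$$\phi_q(\zeta)<k\zeta\qquad\text{and}\qquad a_{l(q)}\ge k/4 .$$

The flow $q$ has a link with $r_l\le2nu$, and all its links have $a_l\ge1$. So (4) gives

$$1\le\phi_q(\zeta)/\zeta\le 3+n\le4n\qquad\text{for all }\zeta\ge nu.\tag{5}$$

If $\zeta a_{l(q)}<\phi_q(\zeta)/2$, then evaluating the same link at $2\zeta$ gives

$$\phi_q(2\zeta)\le\phi_q(\zeta)+\zeta a_{l(q)}<\tfrac32\phi_q(\zeta).$$

In that case, doubling $\zeta$ multiplies the ratio in (5) by less than $3/4$. The settings contain at least $3\log_2(4n)$ consecutive values of $\zeta$, and $(3/4)^3<1/2$. If this case held at all of them, the ratio would fall below 1, contradicting (5).

So one of these values has $\zeta a_{l(q)}\ge\phi_q(\zeta)/2$. Choose the power of two $k$ with $k/2\le\phi_q(\zeta)/\zeta<k$. By (5), $2\le k\le8n$, and the setting $(\zeta,k)$ suits $q$.

*Step 4: Progress in a cycle.* Condition on the past and on the cycle's noise $\xi$. By Step 3, some setting suits a set $\Gamma$ of at least $|B|/Q$ flows. Condition further on the history up to the start of that trial. Let $\Gamma'\subseteq\Gamma$ be the flows whose counters are still zero.

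For $q\in\Gamma'$, call $p\in B$ *$q$-quiet* if every $l\in L_p$ carries at most $s_l/(4\beta)$ candidates other than $q$. By Markov's inequality and (4), a given link violates this with probability at most

$$\frac{4\beta\pi a_l}{s_l}\le4k\pi=\frac1{4H}.$$

So $p$ is $q$-quiet with probability at least $3/4$.

For $p\in B\cap P_{l(q)}$, let $E_{q,p}$ be the event that $q$ is a candidate and both $q$ and $p$ are $q$-quiet. Being $q$-quiet does not depend on the nomination of $q$, so $\Pr(E_{q,p})\ge\pi/2$. On this event $q$ passes the collision test, and it does not resign because $\phi_q<\beta$. Barring a failure, $l(q)$ is selected and $\nu_p\ge1$ afterwards.

For fixed $p$, the events $E_{q,p}$ are disjoint. Indeed, if $E_{q',p}$ holds with $q'\ne q$, then the link $l(q')\in L_p$ carries the candidate $q'$ and has slack below $\beta$. So $p$ is not $q$-quiet.

Let $Y$ be the number of flows $p$ for which some $E_{q,p}$ holds. Its conditional expectation is at least

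$$\sum_{q\in\Gamma'}a_{l(q)}\frac\pi2\ \ge\ \frac{|\Gamma'|}{128H}.$$

Barring a failure, at least $\max(|\Gamma\setminus\Gamma'|,Y)$ flows of $B$ have positive counters at the end of the cycle. One of $\Gamma'$ and $\Gamma\setminus\Gamma'$ contains half of $\Gamma$. So this maximum, which never exceeds $|B|$, has expectation at least $|\Gamma|/(256H)\ge|B|/(256HQ)$.

Finally, let $X$ be the number of flows of $B_0$ with counter zero if no trial has yet failed, and let $X=0$ otherwise. We have shown that each cycle multiplies $\mathbb EX$ by at most $1-1/(256HQ)$. At the end, $\mathbb EX\le ne^{-R}$. This gives the second term of (3). ∎

## APPENDIX III: PROOFS OF THEOREMS 1 AND 2 AND COROLLARY 3

We first analyze one iteration. Write $y=y^{(t)}$ and $\mu=\mu^{(t)}$.

**Lemma 9:** Suppose $y$ is admissible, and the conclusion of Lemma 8 holds for each call of COUNT in iteration $t$. Then:

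(a) $0\le\mu_p\le\epsilon w_p$ for all $p$;

(b) $y^{(t+1)}$ is admissible;

(c) $\mu\cdot y\ge(1-6\epsilon)\,\mu\cdot y^*$ for every admissible $y^*$.

*Proof:* (a) We have $\nu_{p,i}\le H$ and $2^{i(p)}<2w_p$. Hence $\mu_p\le2\gamma H\,2^{i(p)+1}\le8\gamma Hw_p=\epsilon w_p$.

(b) The final vector $f$ of the iteration is admissible by Lemma 7, so it suffices to show $y^{(t+1)}\le f$. If $p$ reached its target, then $y^{(t+1)}_p\le e^\eta y_p=f_p$. Otherwise $\nu_{p,i(p)}\ge1$, so $\mu_p/w_p\ge2\gamma\ge\gamma+\eta$. Then $y_p^{(t+1)}\le e^{-\gamma}y_p\le f_p$.

(c) Let $l\in S_i$, and let $h_{l,i}$ be the sum of $y_p$ over the flows on $l$ of level at least $i$. When $S_i$ is selected, these flows have $f_p\le e^\eta y_p$. The other flows on $l$ still have $f_p=e^{-\gamma}y_p$, and their values $y_p$ total at most $\hat c_l-h_{l,i}$. Since the slack of $l$ is at most $\sigma$,

$$\hat c_l-\sigma\le e^\eta h_{l,i}+e^{-\gamma}(\hat c_l-h_{l,i}).$$

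Rearranging gives

$$(e^\eta-e^{-\gamma})(\hat c_l-h_{l,i})\le(e^\eta-1)\hat c_l+\sigma\le3\eta\hat c_l .$$

As $e^\eta-e^{-\gamma}\ge\gamma/2$ and $\eta=\epsilon\gamma$, we get $h_{l,i}\ge(1-6\epsilon)\hat c_l$. Using $\nu_{p,i}=|S_i\cap L_p|$,

$$\mu\cdot y=2\gamma\sum_i2^i\sum_{l\in S_i}h_{l,i}\ \ge\ (1-6\epsilon)\,2\gamma\sum_i2^i\sum_{l\in S_i}\hat c_l\ \ge\ (1-6\epsilon)\,\mu\cdot y^*.$$

The last step uses $y^*(P_l)\le\hat c_l$. ∎

**Proof of Theorem 1:** There are $T=O(H\Lambda/\epsilon^3)$ iterations and $O(\Lambda)$ levels. FILL takes $O(H\Lambda^2)$ rounds and COUNT takes $O(H\Lambda^8)$. This gives the time bound.

For $\kappa$ large enough, (3) times the number of calls of COUNT is at most $\delta$. The vector $y^{(0)}$ is admissible. By Lemmas 7 and 9(b), the hypotheses of Lemma 8 hold at each call as long as its conclusion held at the earlier ones. So with probability at least $1-\delta$ its conclusion holds at every call, and all iterates are admissible. Assume this from now on.

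In iteration $t$ the transmitted rates satisfy

$$e^{-\gamma}y_p^{(t)}\le z_p\le e^\eta y_p^{(t)}+2\sigma .$$

Hence $z(P_l)\le e^\eta c_l+\eta\le(1+\epsilon)c_l$. This proves (a) and (b).

For (c), let $y^*$ maximize $w\cdot y$ over admissible vectors, and put $\hat V=w\cdot y^*\ge(1-\epsilon)V^*$. Since $y_p^{(T)}\le C$, (2) gives

$$\eta T-\sum_{t<T}\frac{\mu_p^{(t)}}{w_p}=\ln\frac{y_p^{(T)}}{y_p^{(0)}}\le\ln(2nC)\le\epsilon\eta T .$$

Multiply by $w_py_p^*$, sum over $p$, and apply Lemma 9(c). This yields

$$\sum_{t<T}\mu^{(t)}\cdot y^{(t)}\ge(1-6\epsilon)(1-\epsilon)\,\eta T\hat V.\tag{6}$$

For $0\le a\le\epsilon$ we have

$$e^{\eta-a}-1\le(e^\eta-1)+(e^{-a}-1)\le(1+\epsilon)\eta-(1-\epsilon)a .$$

By Lemma 9(a) we may take $a=\mu_p^{(t)}/w_p$, and so

$$w\cdot y^{(t+1)}-w\cdot y^{(t)}\le(1+\epsilon)\eta\,w\cdot y^{(t)}-(1-\epsilon)\,\mu^{(t)}\cdot y^{(t)} .$$

Sum over $t$, using (6), $w\cdot y^{(T)}\ge0$ and $w\cdot y^{(0)}\le\hat V\le\epsilon\eta T\hat V$. Dividing by $\eta T$, we obtain

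$$(1+\epsilon)\,w\cdot\bar y\ge\big[(1-\epsilon)^2(1-6\epsilon)-\epsilon\big]\hat V\ge(1-9\epsilon)\hat V .$$

Therefore $w\cdot\bar y\ge(1-10\epsilon)\hat V\ge(1-11\epsilon)V^*$. ∎

**Proof of Theorem 2:** Let $\epsilon'=\epsilon/13$ and $w_i=A(1+\epsilon')^{-i}$. Let $I$ be the least integer with $w_I\le\delta/(2nC)$, so that $I=O(\Lambda/\epsilon)$. With $U_j'$ denoting the right derivative, define the intervals

$$D_{j,i}=\{x\in[0,nC]:\ w_i<U_j'(x)\le w_{i-1}\},\qquad 1\le i\le I .$$

Keep the pairs $(j,i)$ for which $D_{j,i}$ has length at least $d_0=\delta/(2AnI)$.

For each kept pair, create a virtual link whose capacity is the length of $D_{j,i}$. For each $p\in P_j$, create a subflow $(p,i)$ of weight $w_i$ that uses $L_p$ and this virtual link. The source transmits the sum of the subflow rates on $p$. It knows whether its own virtual links are overloaded, so it can compute the bit (1) for each subflow.

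This is an instance of $\mathbf P_2$ with at most $nI$ flows, at most $H+1$ links per flow, capacities in $[d_0,nC]$ and weights in $[w_I,A]$. After a change of units, the logarithms of all its parameters are $O(\Lambda)$. Run the algorithm of Theorem 1 on it with accuracy $\epsilon'$. The time bound, part (a) and the feasibility of $\bar y$ follow. It remains to compare the two objectives.

First, let $y$ be feasible for the new instance, and let $x_{j,i}$ be its load on virtual link $(j,i)$. Choose a subset of $D_{j,i}$ of length $x_{j,i}$ for each $i$. The integral of $U_j'$ over their union is at least $\sum_iw_ix_{j,i}$. Since $U_j'$ is nonincreasing, this integral is at most $U_j(\sum_ix_{j,i})$. Hence, adding up the subflows on each path,

$$U(y)\ge w\cdot y .\tag{7}$$

Second, take an optimal solution of $\mathbf P_1$, with session rates $x_j^*$. These total at most $nC$. Give each kept pair $(j,i)$ a rate equal to the length of $D_{j,i}\cap[0,x_j^*]$, split among the paths in the optimal proportions. This is feasible. Slopes at most $w_I$ account for utility at most $w_InC\le\delta/2$. Discarded pairs account for at most $AnId_0=\delta/2$. On $D_{j,i}$ the slope is at most $(1+\epsilon')w_i$. So

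$$(1+\epsilon')V^*\ge U^*-\delta .\tag{8}$$

By (7) and Theorem 1(c), $U(\bar y)\ge(1-11\epsilon')V^*$. By Theorem 1(b), monotonicity and (7), we have $U(z)\ge e^{-\gamma}w\cdot y^{(t)}$ throughout iteration $t$. All iterations have the same length, so the average of $U(z)$ is at least $(1-12\epsilon')V^*$. By (8), both bounds are at least $(1-13\epsilon')U^*-\delta$. ∎

**Proof of Corollary 3:** Let $\theta=\epsilon/n$ and $U_j(x)=\ln(1+x/\theta)$. Then $A=1/\theta$ and $U^*\le|J|\ln(1+nC/\theta)$. Apply Theorem 2 with accuracy $\epsilon/\ln(1+nC/\theta)$, and with $\min(\delta,\epsilon)$ in place of $\delta$. The resulting session rates $x_j$ satisfy

$$\sum_j\ln(x_j+\theta)\ge\sum_j\ln x_j^*-2\epsilon|J|$$

for all feasible session rates $x^*$. Each session now adds $\theta$ on one path, which adds at most $\epsilon$ to any link. Dividing all rates by $1+\epsilon$ restores feasibility and gives the claim. ∎

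## APPENDIX IV: PROOFS OF THEOREMS 4 AND 5

**Proof of Theorem 4:** If all flows have the same history, they choose the same rate. All links then have the same load, so all flows receive the same bit. By induction, all flows output the same rate. If the output is feasible, this rate is at most $c/(n-H+1)$. The total is at most $nc/(n-H+1)$, while $U^*=Hc$. ∎

**Proof of Theorem 5:** Label the flows uniformly at random. It suffices to bound the success probability for each fixed value of the protocol's random bits. For a fixed vector $z$ with total $Z$, let $D$ be its total on the short flows. Then $\mathbb ED=HZ/n$, and every link load lies in $[Z-D,Z]$.

(a) Choose $c$ uniformly from $[1,2]$. Call a round *unanimous* if all links are overloaded or none is. A fixed $z$ can produce a round that is not unanimous only if $Z-D\le c<Z$. For $Z\le4$ this has probability at most $\mathbb ED\le4H/n$. For $Z>4$ it requires $D>Z/2$, which has probability at most $2H/n$.

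A feasible output has utility at most $c$ plus its total on the short flows. Success therefore requires the latter to be at least $\alpha H$, and the overall total to be at most $2H$. By Markov's inequality, a fixed output succeeds with probability at most $2H/(\alpha n)$.

Along unanimous histories the protocol can use fewer than $2^M$ rate vectors and at most $2^M$ outputs. Hence

$$\frac12\le2^M\Big(\frac{4H}n+\frac{2H}{\alpha n}\Big)\le2^M\,\frac{6H}{\alpha n}.$$

(b) Take $c=1$. Whenever it is allowed to, the adversary makes all links report overload if $Z>1$, and none if $Z\le1$. This is allowed unless $Z>1$ and $Z-D<1-\tau$. In that case $D>Z-1+\tau\ge\tau Z$, which for fixed $z$ has probability at most $H/(\tau n)$.

As long as the adversary can answer in this way, the protocol follows one fixed sequence of rate vectors and gives one fixed output. A feasible output now has total at most $H$, so this output succeeds with probability at most $H/(\alpha n)\le1/4$. Hence $1/2\le MH/(\tau n)+1/4$. ∎

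## APPENDIX V: PROOF OF THEOREM 6

The network has $m$ groups with independent unknown capacities. A substantial overload in any group sets the bit of every flow, and so hides the state of the other groups.

*The network.* Let $N=m^3$, and divide the $n=mN$ flows into groups $G_1,\dots,G_m$ of size $N$. Each flow has a private link of capacity 1. Group $g$ has $20m$ further links, each used by all flows of $G_g$. Each flow outside $G_g$ is assigned to one of these $20m$ links, uniformly and independently. A path thus has $1+20m+(m-1)=21m$ links.

Let $\omega_1,\dots,\omega_m$ be independent exponential variables of mean 1. All links of group $g$ have capacity

$$c_g=\min\{N(0.1+\omega_g),\ 2n\}.$$

We use Bernstein's inequality. If independent variables each lie within $b$ of their means and have total variance at most $v$, their sum deviates from its mean by more than $\Delta$ with probability at most $2\exp\big(-\Delta^2/(2v+2b\Delta/3)\big)$.

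For fixed $z\in[0,2]^n$, the load of a link of group $g$ has mean

$$\lambda_g=z(G_g)+\frac{z(P\setminus G_g)}{20m}$$

and variance at most $4n/(20m)=m^3/5$. Taking $b=2$ and $\Delta=N/m=m^2$, we get, for $m\ge3$,

$$\Pr\big(|\text{load}-\lambda_g|>N/m\big)\le2e^{-m}.\tag{9}$$

Apply (9) with $z\equiv1$, and note that $\mathbb E\min(\omega_g,1)=1-1/e>0.6$. With the law of large numbers, this shows that with probability $1-o(1)$,

$$\text{each group link carries at most } N/10 \text{ outside flows, and }\ \Sigma:=\sum_g\min(\omega_g,1)\ge0.6m.\tag{10}$$

Under (10), giving rate $\min(\omega_g,1)$ to every flow of $G_g$ is feasible. So $U^*\ge0.6mN$.

*Proof of (a).* Clipping all rates at 2 does not affect the runs in question, so assume that all rates are at most 2. Fix the protocol's random bits, and let $M\le m/50$ be its number of rounds.

We simulate the feedback by a sequence of *tests*. Initially all groups are *hidden*. A test $(g,x)$ of a hidden group asks whether $\omega_g<x$. If the answer is yes, the group is *exposed*, and we reveal $\omega_g$ and the assignment of outside flows to its links.

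Keep a number $h_g$, initially 0, which a test $(g,x)$ replaces by $\max(h_g,\min(x,\omega_g))$. An exposed group has $h_g=\omega_g$. For a hidden group, $\omega_g-h_g$ is exponential with mean 1, given the past. Hence a test with $x>h_g$ exposes the group with probability $1-e^{-(x-h_g)}$, and this is also the expected increase of $h_g$. A test with $x\le h_g$ does nothing. The number of tests is bounded, so

$$\mathbb E\sum_gh_g=\mathbb E[\text{number of exposed groups}].\tag{11}$$

Given the rates $z$ of a round, put $x_g=\lambda_g/N-0.1$ and proceed as follows.

1. Apply the tests $(g,x_g-1/m)$ to the hidden groups in order. At the first yes, stop and return 1 to every flow.
2. If there is no yes, apply the tests $(g,x_g+1/m)$ to all hidden groups. Return the bits determined by the private links and the links of exposed groups.

Suppose the links of the groups hidden at the start of the round have loads within $N/m$ of their means. Then the simulated bits are the true bits. A yes in step 1 means that all links of that group are overloaded, and every flow uses one of them. A no in step 2 means that no link of that group is overloaded, since loads never exceed $2n$.

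In the simulated run, the assignments of the hidden groups remain uniform given the past, which determines $z$. By (9), the simulated and true runs therefore coincide except with probability $M\cdot20m^2\cdot2e^{-m}=o(1)$.

Step 1 exposes at most one group. In step 2 we have $h_g\ge x_g-1/m$, so each test exposes its group with probability at most $2/m$. A round thus exposes at most 3 groups in expectation.

Given the output $y$, apply the tests $(g,\ y(G_g)/N-0.1)$ to the hidden groups in order, stopping at the first yes. By (11), $\mathbb E\sum_gh_g\le3M+1$. If $y$ is feasible, these last tests give no yes, and $y(G_g)/N-0.1\le h_g$ for every group, hidden or exposed. A feasible output of total at least $0.3mN$ therefore forces $\sum_gh_g\ge0.2m$. By Markov's inequality and (10), the probability of being $1/2$-successful is at most

$$\frac{3M+1}{0.2m}+o(1)\le0.3+o(1)<\frac12 .$$

*Proof of (b).* For every pair of flows, add a link of capacity 2 used by just that pair. Paths now have $21m+n-1\le2n$ links, and the feasible set is unchanged. If some rate in a round exceeds 2, every flow receives 1, and the simulation needs no test. Otherwise the states of the new links are known functions of $z$, and we treat them like the private links. The proof of (a) now applies.

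*Proof of (c).* In twenty rounds, all flows transmit at the common rates $x=1/20,2/20,\dots,1$. No private link or pair link is overloaded. Each flow takes the largest $x$ at which its count is below $20m$, or $x=0$ if there is none, and outputs $\max(x-0.1,0)$.

Assume (10), and consider a flow of $G_g$. A count below $20m$ means that some link of group $g$ is not overloaded, so $x\le0.1+\omega_g$. The flow's output is thus at most $\min(\omega_g,1)$, and the output vector is feasible.

Conversely, at a common rate $x\le\min(\omega_g,1)$ no link of group $g$ is overloaded, so the count is at most $m-1$. The flow's output is thus at least $\min(\omega_g,1)-0.15$, and the total is at least $N(\Sigma-0.15m)$.

Finally, $U^*\le N\sum_g\min(0.1+\omega_g,1)\le N(\Sigma+0.1m)$. Since $\Sigma\ge0.6m$, the output achieves at least the fraction $0.45/0.7>1/2$ of the optimum. ∎
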